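\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\oJ}{\overline{J}}
\newcommand{\uJ}{\underline{J}}
\allowdisplaybreaks

\begin{document}

\title[Risk-sensitive semi-Markov games with branching]
{Almost Sure Values and Equilibria of Risk-sensitive Semi-Markov Games with Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study semi-Markov games in which the process branches at each transition, and in which the expectation in the risk-sensitive average criterion is replaced by a sum over the living population. There are finitely many states, the action sets are compact, the sojourn times are bounded, and continuity and exponential moment conditions hold. For irreducible supercritical zero-sum games we prove that the almost sure value on survival, at risk parameter $\theta$, is the infimum of the ordinary risk-sensitive values over the parameters in $(0,\theta]$. Without irreducibility, provided every individual can be childless, we find for all but finitely many $g$ the value of the probability that the upper average cost exceeds $g$. For irreducible two-player non-zero sum games in which every individual has a child and may have several, we prove that almost sure Nash equilibria exist for all finite risk parameters, although stationary ones need not.
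\end{abstract}

\maketitle

\section{Introduction}

This paper is about a pathwise form of the risk-sensitive average criterion for semi-Markov games. The usual criterion is the growth rate of $\theta^{-1}\log\E e^{\theta\mathcal C_t}$, where $\mathcal C_t$ is the cost up to time $t$. It is governed by trajectories of exponentially small probability, so a single run of the process does not display it. Such trajectories do occur when the process branches. We therefore let each sojourn end with the birth of a random number of individuals, each of which inherits the accumulated cost and continues the game. The expectation is replaced by the sum over the individuals alive at time $t$. Both players may observe the whole population. The criterion includes the growth rate of the population and, for $\theta=\infty$, the largest cost carried by a living individual.

Throughout, the state space is finite, the action sets are compact, the sojourn times are bounded, and continuity and exponential moment conditions hold. Let $\Lambda(\eta)/\eta$ be the value given by the risk-sensitive optimality equation with parameter $\eta$, with mean offspring numbers in place of transition probabilities. We prove three results.
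\begin{itemize}
\item For an irreducible model with $\Lambda(0)>0$, the zero-sum game has the almost sure value
\[
\Gamma_\theta=\inf_{0<\eta\le\theta}\frac{\Lambda(\eta)}{\eta}
\]
on survival (Theorem \ref{main}). The minimizer should solve an ordinary risk-sensitive game, but possibly with a smaller risk parameter than his own. The maximizer uses a risk parameter that varies from one individual to another, and stationary policies can be strictly worse for him.
\item For a model with no irreducibility, in which every individual can be childless, the least level that the minimizer can approach almost surely is given by a formula with state-dependent risk parameters. For all but finitely many $g$, we also find the value of the probability that the upper average cost exceeds $g$ (Theorem \ref{general}).
\item For an irreducible two-player non-zero sum model in which every individual has a child and may have several, an almost sure Nash equilibrium exists for all finite risk parameters (Theorem \ref{nash}). There may be no stationary one.
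\end{itemize}

Risk-sensitive control goes back to Howard and Matheson \cite{HM} and is surveyed in \cite{BB}. For zero-sum games in discrete time see \cite{BR,GGPP}. The average criterion for semi-Markov control was treated in \cite{CCC}. Our starting point is the work of Bhabak and Saha \cite{BS}, who obtained stationary saddle points for irreducible semi-Markov games, and stationary Nash equilibria for small $\theta$. These papers concern the criterion in expectation. The link between multiplicative dynamic programming and the \emph{mean} size of a controlled population is due to Pliska \cite{Pl} and to Rothblum and Whittle \cite{RW}. Extinction and reachability in branching games with simultaneous moves and finite action sets are studied in \cite{EY,EMSY}.

When there are no players, our criterion is the free energy of a directed polymer on a tree. The formula for $\Gamma_\theta$ is then that of Derrida and Spohn \cite{DS}; see \cite{BPP,CR} for proofs. For $\theta=\infty$ it is the theorem of Hammersley, Kingman and Biggins \cite{Ha,Ki,B76,B95}. Ordered families of parameters appear in Biggins' formula \cite{B12} for the speed of a reducible branching random walk, which explains the anomalous spreading found in \cite{WLL}. These results rest on the convexity of $\Lambda$ and the independence of subtrees. A game has neither property, and we know of no earlier determination of the free energy or the speed in a branching game. Our proofs use product martingales, as in \cite{Ne}, and comparison with subsolutions, as in the theory of travelling fronts. The new step is to join the optimal policies for a whole interval of risk parameters. Four examples show effects that are absent without players or without branching.

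Section 2 sets up the zero-sum game. Section 3 solves it in the irreducible case, and Section 4 removes irreducibility. Sections 5 and 6 contain the non-zero sum model and its analysis. Section 7 has some closing remarks.

\section{Zero-Sum Game Model}

A branching semi-Markov game is specified by
\[
\big(S,\ \{A(i),B(i):i\in S\},\ \{Q_{i,a,b}\}\big),
\]
whose components are as follows.
\begin{itemize}
\item $S$ is a finite set of states.
\item $A(i)$ and $B(i)$ are the action sets of players 1 and 2 in state $i$. We put $\mathbb K=\{(i,a,b):i\in S,\ a\in A(i),\ b\in B(i)\}$.
\item For $(i,a,b)\in\mathbb K$, $Q_{i,a,b}$ is the joint law of a sojourn time $\tau>0$, a cost $D\in\R$ and a vector $\xi=(\xi_j)_{j\in S}$ of non-negative integers. Here $\xi_j$ is the number of children in state $j$, and $|\xi|=\sum_j\xi_j$.
\end{itemize}
Expectation under $Q_{i,a,b}$ is written $\E_{i,a,b}$. A mixed action in place of $a$ or $b$ means that we integrate against it.

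Each individual $u$ has a state $X_u$, a birth time $T_u$ and an inherited cost $C_u$. The game starts from one individual, the root, with $T_u=C_u=0$. At the birth of $u$ the players simultaneously choose actions $a$ and $b$, and $(\tau_u,D_u,\xi_u)$ is drawn from $Q_{X_u,a,b}$. The individual is alive during $[T_u,T_u+\tau_u)$. Each of its children $u'$ has $T_{u'}=T_u+\tau_u$ and $C_{u'}=C_u+D_u$. The root is labelled by its state. A child is labelled by the label of its parent, its own state, and its rank among the siblings in that state. The set of possible labels is countable.

Decisions are taken in order of birth. Let $\LL_0$ consist of the root. At step $n$ the players treat the member $u_n$ of $\LL_n$ with the earliest birth time, ties being broken by a fixed enumeration of the labels. Replacing $u_n$ by its children gives $\LL_{n+1}$. If $\LL_n$ is empty, nothing further happens. \emph{Survival} is the event that $\LL_n$ is never empty.

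At each step, each player privately draws a fresh independent uniform random variable, called his seed. The record of an individual consists of its label, the two seeds, the two actions and $(\tau_u,D_u,\xi_u)$. The history $\HH_n$ consists of the initial state and the records of $u_0,\dots,u_{n-1}$. It determines $\LL_n$ and $u_n$.

\begin{definition}
A policy $\pi^m$ of player $m$ selects at each step $n$ an action admissible in state $X_{u_n}$, as a Borel function of $\HH_n$ and of his current seed. It is a \emph{lineage policy} if the action at $u$ depends only on the states, sojourn times, costs and seeds of that player along the line from the root to $u$. It is \emph{stationary} if the action at $u$ is drawn from a fixed kernel $\phi^m(\cdot|X_u)$.
\end{definition}

We write $\PP_i^{\pi^1,\pi^2}$ for the law of the game started in state $i$. The histories are generous, since they reveal the full records of individuals who are still alive. All the guarantees in Sections 3 and 4 are achieved by lineage policies. They therefore remain valid if the players have less information, as long as each can follow the lines of descent.

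\begin{assumption}\label{A1}\mbox{}
\begin{itemize}
\item[(i)] The sets $A(i)$ and $B(i)$ are compact metric spaces.
\item[(ii)] The map $(a,b)\mapsto Q_{i,a,b}$ is weakly continuous, and there is $L<\infty$ such that $\tau\le L$ under every $Q_{i,a,b}$.
\item[(iii)] For each $\eta\ge0$, the variable $|\xi|e^{\eta D}$ is uniformly integrable under the family $\{Q_{i,a,b}\}$.
\end{itemize}
\end{assumption}

Let $\NN_t$ be the set of individuals alive at time $t$. For $0<\theta<\infty$ put
\begin{equation}\label{crit}
J_t^\theta=\frac1{\theta t}\log\sum_{u\in\NN_t}e^{\theta C_u},
\qquad
J_t^\infty=\frac1t\max_{u\in\NN_t}C_u .
\end{equation}
Both are $-\infty$ if $\NN_t$ is empty. Let $\oJ^\theta$ and $\uJ^\theta$ be the upper and lower limits of $J_t^\theta$ as $t\to\infty$. These are random variables. Player 1 wants them small and player 2 wants them large. If $\NN_t$ is finite and non-empty, then
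\begin{equation}\label{norms}
J_t^{\theta'}\le J_t^\theta\le J_t^\infty+\frac{\log|\NN_t|}{\theta t},
\qquad 0<\theta<\theta'\le\infty .
\end{equation}

\section{Analysis of Zero-Sum Game}

For a continuous function $G$ on $A(i)\times B(i)$, let $\val G$ be the value in mixed actions of the game in which player 1 minimizes $G$. This value and optimal mixed actions exist by the minimax theorem \cite{Fan}. If $G$ is jointly continuous in the actions and a real parameter, then the value is continuous in the parameter and optimal mixed actions can be chosen as Borel functions of it.

For $\eta\ge0$ and $\kappa\in\R$ define
\[
M^{\eta,\kappa}_{ij}(a,b)=\E_{i,a,b}\big[\xi_je^{\eta D-\kappa\tau}\big].
\]
By Assumption \ref{A1}, this is jointly continuous in $(\eta,\kappa,a,b)$. Whether it vanishes does not depend on $(\eta,\kappa)$. The optimality equation is
\begin{equation}\label{OE}
h(i)=\val\sum_{j\in S}M^{\eta,\kappa}_{ij}(a,b)h(j),\qquad i\in S.
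\end{equation}

\begin{assumption}\label{A2}
For every pair of stationary policies, the mean offspring matrix $M^{0,0}(\phi^1,\phi^2)$ is irreducible and non-zero.
\end{assumption}

The existence part of the next lemma corresponds to \cite[Theorem 3]{BS}. We also need uniqueness and continuity.

\begin{lemma}\label{eigen}
Under Assumptions \ref{A1} and \ref{A2}, for each $\eta\ge0$ equation \eqref{OE} has exactly one solution $(\kappa,h)=(\Lambda(\eta),h_\eta)$ with $h>0$ and $\sum_ih(i)=1$. It is continuous in $\eta$.
\end{lemma}

\begin{proof}
Fix $(\eta,\kappa)$ and write $\mathcal Th$ for the right side of \eqref{OE}. For $h\ge0$, a choice of optimal mixed actions gives $\mathcal Th=Mh$ with $M$ irreducible and non-zero. Thus $h\mapsto\mathcal Th/\|\mathcal Th\|_1$ is a continuous map of the simplex into itself. Brouwer's theorem gives $\mathcal Th=rh$ with $r>0$, and $h>0$ by irreducibility.

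Suppose that $\mathcal Th\le rh$ and $\mathcal Th'\ge r'h'$ for positive vectors $h,h'$. Form $M$ from minimizing actions at $h$ and maximizing actions at $h'$. Then $Mh\le rh$ and $Mh'\ge r'h'$. By the Perron--Frobenius theorem $r'\le r$, and if $r'=r$ then $h$ and $h'$ are both Perron vectors of $M$. Hence the normalized eigenpair $(r,h)$ is unique. By compactness it is continuous in $(\eta,\kappa)$.

For every $(i,a,b)$ the row $M_{i\cdot}^{\eta,\kappa}(a,b)$ is non-zero, and $\tau>0$. So for fixed $h>0$ each coordinate of $\mathcal Th$ is strictly decreasing in $\kappa$. By Dini's theorem it tends to $0$ as $\kappa\to\infty$ and to $\infty$ as $\kappa\to-\infty$. The comparison above shows that $r$ has the same properties. Thus $r=1$ for exactly one $\kappa$, and this $\kappa$ is continuous in $\eta$.
\end{proof}

Let $\phi^1_\eta$ and $\phi^2_\eta$ be minimizing and maximizing selectors in \eqref{OE} at $(\Lambda(\eta),h_\eta)$, Borel in $\eta$. For $\theta\in(0,\infty]$ put
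\[
\Gamma_\theta=\inf\{\Lambda(\eta)/\eta:\ 0<\eta\le\theta,\ \eta<\infty\}.
\]

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\Lambda(0)>0$. The following are true for every initial state.
\begin{itemize}
\item[(i)] Let $\eta\in(0,\theta]$ be finite. If player 1 uses the stationary policy $\phi^1_\eta$, then $\oJ^\theta\le\Lambda(\eta)/\eta$ almost surely against every $\pi^2$. If $\theta<\infty$, one of these policies guarantees $\oJ^\theta\le\Gamma_\theta$.
\item[(ii)] Player 2 has a lineage policy $\pi^{*2}$ such that, against every $\pi^1$, survival has positive probability and, almost surely on survival, $\uJ^\theta\ge\Gamma_\theta$ for all $\theta\in(0,\infty]$.
\end{itemize}
\end{theorem}

Taking $D=0$ and $\theta=1$ shows that $\Lambda(0)$ is the almost sure value of the growth rate $t^{-1}\log|\NN_t|$. The next corollary relates the theorem to the game without branching.

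\begin{corollary}\label{cor}
Consider a semi-Markov game with immediate cost $C$, running cost $\rho$, sojourn distributions $F$ and transition law $p$ that satisfies Assumptions 1 and 2 of \cite{BS}. Let $V(\eta)$ be its value for the risk parameter $\eta$, and let $r>0$. Take $\tau\sim F_{i,a,b}$ and $D=C(i,a,b)+\int_0^\tau\rho_{(i,a,b)}(s)\,ds$. Given $\tau$, let the $\xi_j$ be independent Poisson variables with means $e^{r\tau}p_{ij}(a,b)$. Then Theorem \ref{main} holds with
\[
\Gamma_\theta=\inf_{0<\eta\le\theta,\ \eta<\infty}\Big(V(\eta)+\frac r\eta\Big).
\]
\end{corollary}

\begin{proof}
Assumptions \ref{A1} and \ref{A2} hold, and $\Lambda(0)=r$. For $\eta>0$, equation \eqref{OE} is the optimality equation of \cite{BS} with $g=(\kappa-r)/\eta$. By \cite[Theorem 1]{BS}, every solution of that equation has $g=V(\eta)$.
\end{proof}

Thus a player who cares only about the worst individual in a population growing at rate $r$ should be risk-sensitive, with a parameter that minimizes $V(\eta)+r/\eta$ or nearly does so.

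We use two standard facts about non-negative adapted sequences.
\begin{itemize}
\item[(F1)] If $\E[W_{n+1}|\HH_n]\le W_n+\alpha_n-\zeta_n$, then almost surely on $\{\sum\alpha_n<\infty\}$ the sequence $W_n$ has a finite limit and $\sum\zeta_n<\infty$ (Robbins and Siegmund \cite{RS}).
\item[(F2)] If $\zeta_n\le1$, then almost surely $\sum\zeta_{n+1}$ and $\sum\E[\zeta_{n+1}|\HH_n]$ converge or diverge together (the conditional Borel--Cantelli lemma).
\end{itemize}

Once a level $g\in\R$ is fixed, we write
\[
\Delta=D-g\tau,\qquad x_u=C_u-gT_u,\qquad R(\eta,g)=\sum_ue^{\eta x_u},
\]
where the sum is over all individuals ever born. Let $\Omega_K=\{|\xi|\le K,\ |\Delta|\le K\}$. The family $\{Q_{i,a,b}\}$ is compact, hence tight. Together with Assumption \ref{A1}(iii), this gives for finite $\theta$
\begin{equation}\label{trunc}
\lim_{K\to\infty}\ \sup_{0\le\eta\le\theta}\ \sup_{(i,a,b)\in\mathbb K}
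\E_{i,a,b}\big[|\xi|e^{\eta\Delta}1_{\Omega_K^c}\big]=0 .
\end{equation}

The proof of Theorem \ref{main} is prepared by a lemma and a proposition.

\begin{lemma}\label{basic}
Let Assumption \ref{A1} hold. There is a constant $\kappa_0>0$ such that, for all policies and all fixed $\theta$ and $g$, the following hold almost surely.
\begin{itemize}
\item[(i)] Every individual is treated at some step, finitely many are born in each bounded time interval, and $\limsup t^{-1}\log|\NN_t|\le\kappa_0$.
\item[(ii)] If $R(\eta,g)<\infty$ for a finite $\eta\in(0,\theta]$, then $\oJ^\theta\le g$.
\item[(iii)] If $\theta<\infty$ and $R(\theta,g)=\infty$, then $\oJ^\theta\ge g$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Dini's theorem there is $\kappa_0>0$ with $\E_{i,a,b}[|\xi|e^{-\kappa_0\tau}]\le1/2$ on $\mathbb K$. Applying (F1) to $W_n=\sum_{u\in\LL_n}e^{-\kappa_0T_u}$ gives $\sum_ne^{-\kappa_0T_{u_n}}<\infty$. So $T_{u_n}\to\infty$ on survival, every individual is treated, and the number born by time $t$ is $O(e^{\kappa_0t})$.

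(ii) We have $\sum_{u\in\NN_t}e^{\eta C_u}\le e^{\eta gt+\eta|g|L}R(\eta,g)$. Now use \eqref{norms}.

(iii) The variable $x_{u_n}$ is determined by $\HH_n$, and $\inf_{\mathbb K}\E_{i,a,b}\tau>0$. Apply (F2) to $L^{-1}\tau_{u_n}\min(1,e^{\theta x_{u_n}})$. It shows that $\sum_u\tau_ue^{\theta x_u}=\infty$ almost surely on $\{R(\theta,g)=\infty\}$. On this event
\[
\int_0^\infty e^{-\theta gt}\sum_{u\in\NN_t}e^{\theta C_u}\,dt
\ \ge\ e^{-\theta|g|L}\sum_u\tau_ue^{\theta x_u}=\infty .
\]
By (i) the integrand is bounded on bounded intervals, so $\oJ^\theta<g$ is impossible.
\end{proof}

We now join the solutions of \eqref{OE} for all $\eta\in[0,\theta]$ into one bounded test function. An individual far below the line $C=gT$ is given the risk parameter $\theta$. An individual above the line is given the parameter $0$, which means that player 2 only tries to multiply its descendants.

\begin{proposition}\label{test}
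Under the assumptions of Theorem \ref{main}, let $\theta<\infty$ and $g<\Gamma_\theta$. There are $\delta,\varepsilon>0$ and $K,H<\infty$ with the following property. Put
\[
\eta(x)=\min\{\theta,\max\{0,-\varepsilon x\}\},\qquad
w(i,x)=h_{\eta(x)}(i)\exp\int_0^x\eta(y)\,dy,
\]
and $\widehat w(x)=1_{\Omega_K}\sum_j\xi_jw(j,x+\Delta)$. Then for all $i\in S$, $a\in A(i)$ and $x\in\R$,
\begin{equation}\label{sub}
\E_{i,a,\phi^2_{\eta(x)}}\widehat w(x)\ge(1+2\delta)w(i,x),
\qquad \widehat w(x)\le Hw(i,x),
\end{equation}
and $w(i,x)\le\min\{1,e^{\theta x+\theta^2/(2\varepsilon)}\}$.
\end{proposition}

\begin{proof}
We have $\eta g<\Lambda(\eta)$ for all $\eta\in[0,\theta]$, including $\eta=0$. Therefore
\[
\sum_j\big(M_{ij}^{\eta,\eta g}(a,b)-M_{ij}^{\eta,\Lambda(\eta)}(a,b)\big)h_\eta(j)
\]
is continuous and positive on the compact set $[0,\theta]\times\mathbb K$. By \eqref{OE} and \eqref{trunc}, there are $\delta>0$ and $K$ such that
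\[
\E_{i,a,\phi^2_\eta}\Big[1_{\Omega_K}e^{\eta\Delta}\sum_j\xi_jh_\eta(j)\Big]\ge(1+3\delta)h_\eta(i)
\]
for all $i$, $a$ and $\eta\in[0,\theta]$. The function $\eta(\cdot)$ is $\varepsilon$-Lipschitz, and $\eta\mapsto h_\eta$ is uniformly continuous and bounded away from zero on $[0,\theta]$. Hence
\[
\frac{w(j,x+\Delta)}{e^{\eta(x)\Delta}\,w(j,x)}\longrightarrow1\qquad(\varepsilon\to0),
\]
uniformly in $j$, $x$ and $|\Delta|\le K$. This gives the first inequality in \eqref{sub} for small $\varepsilon$. The second holds with $H=Ke^{\theta K}/\min_{\eta,i}h_\eta(i)$. The last bound follows by integrating $\eta(\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $g>\Lambda(\eta)/\eta$. By compactness there is $\gamma<1$ such that
\[
\sum_jM_{ij}^{\eta,\eta g}(\phi^1_\eta,b)h_\eta(j)\le\gamma h_\eta(i)\qquad\text{for all }i,b.
\]
Applying (F1) to $W_n=\sum_{u\in\LL_n}h_\eta(X_u)e^{\eta x_u}$ gives $R(\eta,g)<\infty$ almost surely. Use Lemma \ref{basic}(ii) and let $g$ decrease to $\Lambda(\eta)/\eta$. For finite $\theta$ the infimum defining $\Gamma_\theta$ is attained, because $\Lambda(\eta)/\eta\to\infty$ as $\eta\downarrow0$.

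(ii) \textbf{Step 1: the policy.} Enumerate the rational pairs $(\theta_k,g_k)$, $k\ge1$, with $\theta_k>0$ and $g_k<\Gamma_{\theta_k}$. We call $k$ a \emph{plan}, and attach the subscript $k$ to the objects given by Proposition \ref{test}. Choose $p_k>0$ with $(1-p_k)(1+2\delta_k)\ge1+\delta_k$.

Each individual carries a plan and a position. A child inherits the plan $k$ of its parent, and the position of its parent increased by $D-g_k\tau$. When its turn comes, player 2 uses his seed to declare it a \emph{founder} with probability $p_k$. The root is always a founder. A founder resets its position to $0$ and draws a new plan, equal to $l$ with probability $2^{-l}$. After this, at an individual with plan $k$ and position $x$, player 2 draws his action from $\phi^2_{\eta_k(x)}$. This defines $\pi^{*2}$. Fix any $\pi^1$.

\textbf{Step 2: each founder has a chance.} Let $E_k=\{\uJ^{\theta_k}\ge g_k\}$. Let $\HH_n'$ be $\HH_n$ together with the founder status and the plan of $u_n$. We claim that there is a constant $c_k>0$ such that
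\begin{equation}\label{chance}
\PP(E_k|\HH_n')\ge c_k\quad\text{on }\{u_n\text{ is a founder with plan }k\}.
\end{equation}

Work on this event, write $f=u_n$, and drop the subscript $k$. The \emph{family} of $f$ is defined recursively. It contains $f$. It contains the children of a member $u$ if the record of $u$ satisfies $\Omega_K$ and $u$ is either $f$ or not a founder. Give a member $u$ the weight $w_u=w(X_u,x_u-x_f)\le1$. For $l\ge n$, let $W_l$ be the total weight of the members in $\LL_l$.

When a member $u$ is treated, $w_u$ is replaced by the total weight $Z$ of its children in the family. Given the history, the action of player 1 is independent of the current seed of player 2. So \eqref{sub} and the choice of $p$ give $\E Z\ge(1+\delta)w_u$ and $0\le Z\le Hw_u$. Here the expectation is conditional on the history, or on $\HH'_n$ if $u=f$. With $\lambda=2\delta/H^2$ we obtain
\[
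\E e^{-\lambda Z}\le1-\lambda(1+\delta)w_u+\tfrac12\lambda^2H^2w_u^2
\le1-\lambda w_u\le e^{-\lambda w_u}.
\]
Thus $e^{-\lambda W_l}$ is a bounded supermartingale. It follows that $W_l$ converges to some $W_\infty\in[0,\infty]$, and
\[
\PP(W_\infty>0\,|\,\HH_n')\ge1-\exp\big(-\lambda\min_ih_0(i)\big)=:c_k .
\]

Let $t\ge T_f$, and let $l(t)$ be the number of individuals born by time $t$. Then $\LL_{l(t)}$ consists of the children of the individuals in $\NN_t$. By Proposition \ref{test},
\[
W_{l(t)}\le He^{\theta^2/(2\varepsilon)}\sum_{u\in\NN_t}e^{\theta(x_u-x_f)} .
\]
On $\{W_\infty>0\}$ the population survives, so $l(t)\to\infty$. Also $|T_u-t|\le L$ for $u\in\NN_t$. Hence $\liminf_te^{-\theta gt}\sum_{u\in\NN_t}e^{\theta C_u}>0$ on this event. This proves \eqref{chance}. Taking $f$ to be the root shows that survival has probability at least $c_1/2$.

\textbf{Step 3: from positive probability to probability one.} Put $\alpha_n=\PP(u_n\text{ is a founder}\,|\,\HH_n)$. On $\{\sum\alpha_n<\infty\}$ there are finitely many founders, by (F2). Only finitely many plans are then used, so $\alpha_n$ is bounded away from zero as long as $\LL_n$ is non-empty. Consequently $\sum\alpha_n=\infty$ almost surely on survival. By (F2) again, there are then infinitely many founders with each plan $k$. L\'evy's zero-one law gives $\PP(E_k|\HH'_n)\to1_{E_k}$. So by \eqref{chance}, all the events $E_k$ occur almost surely on survival.

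This proves $\uJ^\theta\ge\Gamma_\theta$ for rational $\theta$. For other finite $\theta$, take rational $\theta'\downarrow\theta$ in \eqref{norms} and use the continuity of $\Lambda$. Finally, \eqref{norms} and Lemma \ref{basic}(i) give $\uJ^\infty\ge\Gamma_\theta-\kappa_0/\theta$ for every finite $\theta$. Hence $\uJ^\infty\ge\Gamma_\infty$.
\end{proof}

Without players $\Lambda$ is convex. Then $\Gamma_\theta$ follows $\Lambda(\theta)/\theta$ up to at most one critical parameter and is constant afterwards. In a controlled model it can stop and start again.

\begin{example}
Take one state and $\tau=1$, and give player 2 no choice. Under action 1 of player 1, the number of children is Poisson with mean $e$, and $D$ is an independent normal variable with mean $1$ and variance $2$. Under action 2 these three numbers are $e^9$, $0$ and $2/9$. Then
\[
\Lambda(\eta)/\eta=\min\{1/\eta+1+\eta,\ 9/\eta+\eta/9\}.
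\]
Put $\theta_0=(27-9\sqrt5)/2$. We have $\Gamma_\theta=\Lambda(\theta)/\theta$ exactly when $\theta\in(0,1]\cup[\theta_0,9]$. On $[1,\theta_0]$ the value is $3$, and on $[9,\infty]$ it is $2$.
\end{example}

In \cite{BS} both players have optimal stationary policies. Here this fails for player 2.

\begin{example}
Take one state, $\tau=1$, Poisson offspring and deterministic costs such that
\[
M^{\eta,0}=\begin{pmatrix}\frac32e^\eta&\frac14e^\eta\\[2pt]4e^{-\eta}&\frac32\end{pmatrix},
\]
where player 1 chooses the row. If $e^\eta<4$, the first column secures more than $1$. If $e^\eta\ge4$, the mixture $(\frac14,\frac34)$ does. So $\Lambda>0$ on $[0,\infty)$, and $\Gamma_\theta>0$ for $\theta=\log16$.

Now let player 2 always choose the first column with probability $y$. If $y\le3/5$, the first row gives at most one child on average, and the population dies out. If $y>3/5$, the second row gives $M^{\theta,0}<3/4$, and then $\oJ^\theta<0$ almost surely, as in the proof of Theorem \ref{main}(i).
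\end{example}

\section{Zero-Sum Game without Irreducibility}

We now drop Assumption \ref{A2} and the supercriticality condition. In their place we assume the following, which holds for instance for Poisson offspring.

\begin{assumption}\label{A3}
$Q_{i,a,b}(\xi=0)>0$ for every $(i,a,b)\in\mathbb K$.
\end{assumption}

By Assumption \ref{A1}, these probabilities are bounded below by some $p_*>0$. One risk parameter is no longer enough. Player 1 must assign parameters to the states in such a way that they never decrease along a line of descent.

\begin{definition}
Let $\theta\in(0,\infty]$ and $g\in\R$. A \emph{$(\theta,g)$-ladder} on a set $U\subset S$ consists of a partition of $U$ into rungs $I_1,\dots,I_r$, finite numbers $\theta\ge\eta_1\ge\dots\ge\eta_r\ge0$, a function $h:U\to(0,\infty)$ and a stationary policy $\phi^1$, such that for all $i\in I_k$ and $b\in B(i)$,
\begin{align}
&M^{0,0}_{ij}(\phi^1,b)=0\quad\text{for }j\notin I_1\cup\dots\cup I_k,\label{lad1}\\
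&\sum_{j\in I_k}M_{ij}^{\eta_k,\eta_kg}(\phi^1,b)h(j)\le h(i).\label{lad2}
\end{align}
Let $\Gamma_\theta(i)\in[-\infty,\infty)$ be the infimum of the numbers $g$ for which some set containing $i$ carries a $(\theta,g)$-ladder.
\end{definition}

For large $g$ the single rung $S$ with $h=1$ and $\eta_1=\min(1,\theta)$ is a ladder, so indeed $\Gamma_\theta(i)<\infty$. Inequality \eqref{lad2} is the optimality inequality of a risk-sensitive game confined to $I_k$. For $Y\subset S$ and $s\in[0,1]^Y$ put
\[
\Phi_Y(s)(i)=\val\,\E_{i,a,b}\Big[1-\prod_{j\in Y}(1-s(j))^{\xi_j}\Big],\qquad i\in Y,
\]
with $0^0=1$. The map $\Phi_Y$ is monotone and continuous.

\begin{theorem}\label{general}
Suppose that Assumptions \ref{A1} and \ref{A3} hold. Let $\theta\in(0,\infty]$, let $g\in\R$ differ from all the numbers $\Gamma_\theta(j)$, and put $Y=\{j:\Gamma_\theta(j)>g\}$. Then $\Phi_Y$ has exactly one fixed point $s$ in $(0,1]^Y$. Setting $s=0$ outside $Y$, we have for every $i\in S$
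\[
\inf_{\pi^1}\sup_{\pi^2}\PP_i^{\pi^1,\pi^2}\big(\oJ^\theta>g\big)
=\sup_{\pi^2}\inf_{\pi^1}\PP_i^{\pi^1,\pi^2}\big(\oJ^\theta>g\big)=s(i).
\]
Player 1 has an optimal stationary policy, and player 2 has an $\epsilon$-optimal lineage policy for every $\epsilon>0$. In particular, $\Gamma_\theta(i)$ is the infimum of the upper bounds on $\oJ^\theta$ that player 1 can guarantee almost surely from $i$.
\end{theorem}

Assumptions \ref{A1} and \ref{A3} are in force for the rest of this section. We first show what a ladder gives to player 1.

\begin{proposition}\label{upper}
Suppose that $U$ carries a $(\theta,g)$-ladder and that player 1 uses its policy $\phi^1$ in the states of $U$. Then, against every $\pi^2$, we have $\oJ^\theta\le g$ almost surely on the event $E$ that only finitely many individuals have states outside $U$. If the initial state is in $U$, then $E$ has probability one.
\end{proposition}

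\begin{proof}
The last assertion follows from \eqref{lad1}. Fix $g'>g$ and let $x_u=C_u-g'T_u$. We prove by downward induction on $k$ that
\begin{equation}\label{rung}
\sum_{u:\,X_u\in I_k}e^{\eta_kx_u}<\infty\quad\text{almost surely on }E.
\end{equation}
Assume this for all $l>k$. Since $\eta_k\ge\eta_l$, the sum of $e^{\eta_kx_u}$ over the individuals with states outside $I_1\cup\dots\cup I_k$ is finite almost surely on $E$. Put
\[
W_n=\sum_{u\in\LL_n:\,X_u\in I_k}h(X_u)e^{\eta_kx_u}.
\]
By \eqref{lad1} and \eqref{lad2}, the hypothesis of (F1) holds with
\[
\alpha_n=c\,e^{\eta_kx_{u_n}}1_{\{X_{u_n}\notin I_1\cup\dots\cup I_k\}},\qquad
\zeta_n=(1-\gamma)h(X_{u_n})e^{\eta_kx_{u_n}}1_{\{X_{u_n}\in I_k\}},
\]
for constants $c<\infty$ and $\gamma\le1$.

If $\eta_k>0$, then $g'>g$ and compactness allow us to take $\gamma<1$, and (F1) gives \eqref{rung}. If $\eta_k=0$, then (F1) shows that $W_n$ has a finite limit on $E$. Each time an individual with state in $I_k$ is treated, $W_n$ drops by at least $\min h$ with conditional probability at least $p_*$. By (F2) there are only finitely many such individuals, which is \eqref{rung}.

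Thus on $E$ either the total population is finite, or $\eta_1>0$ and $R(\eta_1,g')<\infty$. Apply Lemma \ref{basic}(ii) and let $g'\downarrow g$.
\end{proof}

For the converse we need an alternative. Either one more rung can be added to a ladder, or player 2 can force growth in the mean from all the remaining states.

\begin{lemma}\label{alt}
Let $Y\subset S$ be non-empty, let $\eta\ge0$, and write $M=M^{\eta,\eta g}$. At least one of the following holds.
\begin{itemize}
\item[(a)] There are $h:Y\to(0,1]$ and a stationary $\phi^2$ such that $\sum_{j\in Y}M_{ij}(a,\phi^2)h(j)>h(i)$ for all $i\in Y$ and $a\in A(i)$.
\item[(b)] There are a non-empty $I\subset Y$, a function $h:I\to(0,\infty)$ and a stationary $\phi^1$ such that, for all $i\in I$ and $b\in B(i)$, we have $M_{ij}(\phi^1,b)=0$ for $j\in Y\setminus I$ and $\sum_{j\in I}M_{ij}(\phi^1,b)h(j)\le h(i)$.
\end{itemize}
\end{lemma}

\begin{proof}
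Suppose that (a) fails. Put $\mathcal Th(i)=\val\sum_{j\in Y}M_{ij}(a,b)h(j)$. For $\varepsilon\in(0,1)$, Brouwer's theorem gives $h^\varepsilon\in[0,1]^Y$ with
\[
h^\varepsilon(i)=\min\Big\{1,\ \frac{\mathcal Th^\varepsilon(i)+\varepsilon^2}{1+\varepsilon}\Big\},\qquad i\in Y.
\]
Clearly $h^\varepsilon>0$. If $\min h^\varepsilon>\varepsilon$, then $\mathcal Th^\varepsilon\ge(1+\varepsilon)h^\varepsilon-\varepsilon^2>h^\varepsilon$, which gives (a). So $\min h^\varepsilon\le\varepsilon$.

Let $\phi^\varepsilon$ be a minimizing selector in $\mathcal Th^\varepsilon$. Along a sequence $\varepsilon\to0$, the vectors $h^\varepsilon/\min h^\varepsilon$ converge to some $h\in[1,\infty]^Y$, and $\phi^\varepsilon$ converges weakly to some $\phi^1$. The set $I=\{i:h(i)<\infty\}$ is non-empty. For $i\in I$ we eventually have $h^\varepsilon(i)<1$, and then
\[
\sum_{j\in Y}M_{ij}(\phi^\varepsilon,b)h^\varepsilon(j)\le(1+\varepsilon)h^\varepsilon(i)\qquad\text{for all }b.
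\]
Dividing by $\min h^\varepsilon$ and passing to the limit gives (b).
\end{proof}

Fix $\theta<\infty$ and $g\in\R$ until the proof of Theorem \ref{general}. Define functions $v_n:S\times\R\to[0,1]$ by $v_0=0$ and
\begin{equation}\label{iter}
v_{n+1}(i,x)=\val\,\E_{i,a,b}\Big[1-\exp(-e^{\theta x})\prod_{j\in S}\big(1-v_n(j,x+\Delta)\big)^{\xi_j}\Big].
\end{equation}
By induction, the expectation is jointly continuous in $(x,a,b)$, and $v_n$ is non-decreasing in $n$. Let $v=\lim v_n$. Then $v(i,x)\ge1-\exp(-e^{\theta x})\ge\frac12\min(1,e^{\theta x})$. Hence the exponents
\[
\beta(j)=\inf\Big\{\eta\ge0:\ \inf_{x\le0}e^{-\eta x}v(j,x)>0\Big\}
\]
lie in $[0,\theta]$. A minimum over a compact set commutes with increasing limits of continuous functions. So for every stationary $\phi^2$,
\begin{equation}\label{super}
v(i,x)\ge\inf_{a\in A(i)}\E_{i,a,\phi^2}\Big[1-\prod_{j\in S}\big(1-v(j,x+\Delta)\big)^{\xi_j}\Big].
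\end{equation}
We shall also use the elementary bound
\begin{equation}\label{elem}
1-\prod_k(1-q_k)\ge1-e^{-z}\ge z(1-z),\qquad q_k\in[0,1],\quad 0\le z\le\sum_kq_k .
\end{equation}

The next lemma is the central step. It shows that alternative (a) at one parameter pushes the exponents below that parameter.

\begin{lemma}\label{sweep}
Suppose that Lemma \ref{alt}(a) holds for $Y$ and some $\eta\in[0,\theta]$, and that $\beta\le\eta$ on $Y$. If $\eta>0$, then $\beta<\eta$ on $Y$. If $\eta=0$, then $v$ is bounded away from zero on $Y\times\R$.
\end{lemma}

\begin{proof}
Take $h$ and $\phi^2$ from (a). By compactness and \eqref{trunc}, there are $\delta>0$ and $K\ge1$ such that
\begin{equation}\label{strict}
\E_{i,a,\phi^2}\Big[1_{\Omega_K}e^{\eta\Delta}\sum_{j\in Y}\xi_jh(j)\Big]\ge(1+3\delta)h(i),
\qquad i\in Y,\ a\in A(i).
\end{equation}
Put $H=Ke^{\eta K}$. Choose $\varepsilon,\mu_0>0$ so that
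\[
(1-\mu_0H)e^{-\varepsilon K}(1+3\delta)\ge1+\delta,\qquad(1+\delta)\mu_0H\le\tfrac12 .
\]
Let $\eta'=\max(\eta-\varepsilon,0)$. For $N\ge1$ define $f_N(x)=\min\{e^{\eta'x},Ne^{(\eta+\varepsilon)x}\}$. Then
\[
f_N(x+\Delta)\ge e^{\eta\Delta-\varepsilon|\Delta|}f_N(x),
\qquad f_N(x)\le e^{\eta K}\ \text{ for }x\le K .
\]
Consider
\[
\mu=\inf\Big\{\frac{v(j,x)}{h(j)f_N(x)}:\ j\in Y,\ x\le K\Big\}.
\]
It is positive because $\beta<\eta+\varepsilon$ on $Y$. We claim that $\mu>\mu_0$.

Suppose instead that $\mu\le\mu_0$, and let $i\in Y$. For $x\le0$, apply \eqref{super}, and on $\Omega_K$ use \eqref{elem} with $z=\mu\sum_{j\in Y}\xi_jh(j)f_N(x+\Delta)\le\mu_0H$. Together with \eqref{strict}, this gives
\[
v(i,x)\ge\mu(1-\mu_0H)e^{-\varepsilon K}(1+3\delta)h(i)f_N(x)\ge(1+\delta)\mu h(i)f_N(x).
\]
For $0\le x\le K$ we also have $v(i,x)\ge\frac12\ge(1+\delta)\mu h(i)f_N(x)$. Therefore $\mu\ge(1+\delta)\mu$, a contradiction.

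Since $\mu_0$ does not depend on $N$, letting $N\to\infty$ gives $v(j,x)\ge\mu_0h(j)e^{\eta'x}$ for $j\in Y$ and $x\le0$. Both assertions follow.
\end{proof}

\begin{proposition}\label{split}
There is a partition $S=U\cup Y$, in which either part may be empty, with the following properties. The set $U$ carries a $(\theta,g)$-ladder. If $Y$ is non-empty, then Lemma \ref{alt}(a) holds for $Y$ with $\eta=0$, and $v$ is bounded away from zero on $Y\times\R$.
\end{proposition}

\begin{proof}
Let $\beta_1>\dots>\beta_d=0$ be the distinct members of $\{\beta(j):j\in S\}\cup\{0\}$. We build the ladder in $d$ stages, starting from $U=\emptyset$, and always write $Y=S\setminus U$. At the start of stage $l$ we shall have $\beta\le\beta_l$ on $Y$. This is true for $l=1$.

In stage $l$, apply Lemma \ref{alt} to $Y$ with $\eta=\beta_l$. If (b) holds, append $I$ to the ladder as its last rung, with parameter $\beta_l$, and repeat with the smaller $Y$. Conditions \eqref{lad1} and \eqref{lad2} for the new rung are those in (b), and the parameters are non-increasing. After finitely many repetitions, either $Y$ is empty and we stop, or (a) holds.

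In the second case apply Lemma \ref{sweep}. If $l<d$, it gives $\beta<\beta_l$ on $Y$, hence $\beta\le\beta_{l+1}$, and the next stage can begin. If $l=d$, it gives the required lower bound on $v$.
\end{proof}

\begin{proposition}\label{lower}
Let $Y$ be as in Proposition \ref{split} and non-empty. Then $\Phi_Y$ has a fixed point $s\in(0,1]^Y$ with the following property. For every $\epsilon>0$, player 2 has a lineage policy $\pi^2$ such that $\PP_i^{\pi^1,\pi^2}(\oJ^\theta\ge g)\ge s(i)-\epsilon$ for all $i\in Y$ and all $\pi^1$.
\end{proposition}

\begin{proof}
\textbf{Step 1: constants.} Choose $c>0$ with $v\ge2c$ on $Y\times\R$. Take $h,\phi^2,\delta,K$ satisfying \eqref{strict} with $\eta=0$. By \eqref{elem}, there is $t_0\in(0,1)$ such that
\begin{equation}\label{grow}
\E_{i,a,\phi^2}\Big[1-\prod_{j\in Y}(1-th(j))^{\xi_j}\Big]\ge(1+2\delta)\,t\,h(i)
\end{equation}
for $0\le t\le t_0$, $i\in Y$ and $a\in A(i)$. Put $s_0=t_0h$ and $s_{n+1}=\Phi_Y(s_n)$. By \eqref{grow} we have $s_1\ge s_0$. So $s_n$ increases to a positive fixed point $s$. Fix $n$ with $s_n\ge s-\epsilon$, and $p>0$ with $(1-p)(1+2\delta)\ge1+\delta$.

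\textbf{Step 2: the policy.} Some individuals will start a \emph{trial}. Call an individual \emph{regular} if it and all its ancestors have states in $Y$ and none of its strict ancestors has started a trial. The root belongs to generation $0$.
\begin{itemize}
\item At a regular individual of generation $l<n$, player 2 uses a maximizing action in $\Phi_Y(s_{n-l-1})$.
\item A regular individual of generation at least $n$ starts a trial with probability $p$, according to the seed of player 2. If it does not, he uses $\phi^2$.
\item If $f$ starts a trial, let $d\ge1$ be the least integer with $v_d(X_f,x_f)\ge c$. At each individual $u$ that lies $l$ generations below $f$, where $0\le l<d$, he uses a maximizing action in the formula \eqref{iter} for $v_{d-l}(X_u,x_u)$.
\end{itemize}
Elsewhere he uses a fixed stationary policy. Fix $\pi^1$ and an initial state $i\in Y$.

\textbf{Step 3: a product supermartingale.} Let $\lambda\in(0,1]$, and choose $N$ with $t_0(1+\delta)^{-N}\le p\lambda c$. The policy does not depend on $\lambda$ or $N$. Assign numbers $q_u\in[0,1]$ as follows.
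\begin{itemize}
\item If $u$ is regular of generation $l\le n$, put $q_u=s_{n-l}(X_u)$.
\item If $u$ is regular of generation $n+l$ with $0\le l\le N$, put $q_u=t_0(1+\delta)^{-l}h(X_u)$.
\item If $u$ lies $l$ generations below an individual of generation $n+N$ that started a trial of length $d$, where $1\le l\le d$, put $q_u=\lambda v_{d-l}(X_u,x_u)$.
\end{itemize}
Put $q_u=0$ in all other cases. Each $q_u$ is known once the parent of $u$ has been treated, and only finitely many $q_u$ are non-zero.

We claim that when $u$ is treated, conditionally on the history,
\begin{equation}\label{cert}
\E\Big[1-\exp(-\lambda e^{\theta x_u})\prod_{u'\text{ child of }u}(1-q_{u'})\Big]\ge q_u .
\end{equation}
This is trivial if $q_u=0$. For a regular individual of generation below $n$, it follows from the definition of the $s_l$. For a regular individual of generation $n+l$ with $l<N$, it follows from \eqref{grow} and the choice of $p$.

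For the remaining cases, let $z\ge0$ and $y_k\in[0,1]$. The function $\lambda\mapsto e^{-\lambda z}\prod_k(1-\lambda y_k)$ is convex on $[0,1]$, being a product of non-negative, non-increasing convex functions. Hence
\[
1-e^{-\lambda z}\prod_k(1-\lambda y_k)\ge\lambda\Big(1-e^{-z}\prod_k(1-y_k)\Big).
\]
With \eqref{iter}, this gives \eqref{cert} for the individuals inside a trial. It also shows that for a regular individual of generation $n+N$, the left side of \eqref{cert} is at least $p\lambda c\ge q_u$. The claim is proved.

By \eqref{cert}, the sequence
\[
\exp\Big(-\lambda\sum_{l<k}e^{\theta x_{u_l}}\Big)\prod_{u\in\LL_k}(1-q_u),\qquad k\ge0,
\]
is a bounded supermartingale. By Lemma \ref{basic}(i), its limit is $e^{-\lambda R(\theta,g)}$. Therefore $\E e^{-\lambda R(\theta,g)}\le1-s_n(i)$. Letting $\lambda\downarrow0$ gives $\PP(R(\theta,g)=\infty)\ge s(i)-\epsilon$, and Lemma \ref{basic}(iii) finishes the proof.
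\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Suppose first that $\theta<\infty$. For a level $g'$, let $U_{g'}$ and $Y_{g'}$ be the sets given by Proposition \ref{split}. By definition $\Gamma_\theta\le g'$ on $U_{g'}$. On $Y_{g'}$ we have $\Gamma_\theta\ge g'$, since otherwise Propositions \ref{upper} and \ref{lower} would contradict each other. Choose $g_-<g<g_+$ so that no $\Gamma_\theta(j)$ lies in $[g_-,g_+]$. Then $Y_{g_-}=Y_{g_+}=Y$, and $S\setminus Y$ carries a $(\theta,g_-)$-ladder. If $Y$ is empty, Proposition \ref{upper} proves the theorem. Otherwise Proposition \ref{lower} at level $g_+$ gives a positive fixed point of $\Phi_Y$ and the $\epsilon$-optimal policies of player 2.

Now let $s$ be any fixed point of $\Phi_Y$ in $(0,1]^Y$, extended by zero. Note that $s\le1-p_*$. Let player 1 use a minimizing selector of $\Phi_Y(s)$ on $Y$, and the policy of the ladder on $S\setminus Y$. Against every $\pi^2$, the product
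\[
P_n=\prod_{u\in\LL_n}(1-s(X_u))
\]
is then a bounded submartingale. Let $E$ be the event that finitely many individuals have states in $Y$. On the complement of $E$, infinitely many of these individuals are childless, by (F2). Each of them multiplies $P_n$ by at least $(1-\min_Ys)^{-1}>1$. So the limit of $P_n$ is $0$ there, and
\begin{equation}\label{ext}
\PP_i(E)\ge1-s(i).
\end{equation}
Proposition \ref{upper} now gives $\PP_i(\oJ^\theta>g)\le s(i)$.

For uniqueness, let $s'$ be another positive fixed point. Against the policy just described, let player 2 use a maximizing selector of $\Phi_Y(s')$ on $Y$. The product formed with $s'$ is a bounded supermartingale whose limit is $1$ on $E$. Hence $\PP_i(E)\le1-s'(i)$. With \eqref{ext} this gives $s'\le s$, and by symmetry $s'=s$.

Finally let $\theta=\infty$. The parameters of a ladder are finite, so $\Gamma_{\theta'}(j)$ decreases to $\Gamma_\infty(j)$ as $\theta'\to\infty$. Choose $g_+>g$ with $\Gamma_\infty>g_+$ on $Y$. Then choose a finite $\theta'$ such that $\Gamma_{\theta'}<g$ outside $Y$ and $\kappa_0/\theta'<g_+-g$. The pairs $(\theta',g)$ and $(\theta',g_+)$ both define the set $Y$. By \eqref{norms} and Lemma \ref{basic}(i),
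\[
\oJ^{\theta'}-\kappa_0/\theta'\le\oJ^\infty\le\oJ^{\theta'} .
\]
So player 1 may use his policy for $(\theta',g)$, and player 2 his policies for $(\theta',g_+)$.
\end{proof}

In Theorem \ref{main} the upper and lower limits have the same value. This is false without irreducibility, so the upper limit in Theorem \ref{general} cannot be replaced by the lower one.

\begin{example}
Let $S=\{1,2,3\}$, $\tau=1$ and $\theta=\infty$, and give player 2 no choice. In state 1 the cost is $0$, and player 1 chooses $a\in\{2,3\}$. The numbers of children in states $1$ and $a$ are independent Poisson variables with means $e$ and $1$. Put $k_2=1$ and $k_3=3$. In state $j\in\{2,3\}$ the cost is $k_j+1$, and there is one child, in state $j$, with probability $e^{-k_j}$, and no child otherwise.

In a ladder containing state 1, the parameter $\eta$ of that state satisfies $\eta g\ge1$. The ladder also contains some $j\in\{2,3\}$, with a parameter $\eta'\ge\eta$ such that $\eta'(k_j+1-g)\le k_j$. These conditions force $g\ge1$. For $g=1$, the rungs $\{2\},\{3\},\{1\}$ with all parameters equal to $1$ form a ladder. Hence $\Gamma_\infty(1)=1$.

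Let player 1 choose $a=2$ in the generations $l$ with $2\cdot3^{n-1}\le l<3^n$ for some $n\ge1$, and $a=3$ otherwise. Let $t=3^n$. Consider the individuals alive at time $t$ in states 2 or 3 whose last ancestor in state 1 belongs to generation $l$. Their mean number is $e^{l-k_a(t-l-1)}$, which is at most $e^{3-t/3}$ for $l<2t/3$. By the Borel--Cantelli lemma, for large $n$ only $l\ge2t/3$ occurs, and then the cost is at most $2t/3$. Thus $\uJ^\infty\le2/3$ almost surely.
\end{example}

\section{Non-zero Sum Game Model}

Now $Q_{i,a,b}$ is the law of $(\tau,D^1,D^2,\xi)$, where $D^m$ is the cost of player $m$. The evolution and the policies are as in Section 2. Player $m$ has a risk parameter $\theta_m\in(0,\infty)$. He wants to minimize the quantity $J_{t,m}$ defined by \eqref{crit} with $\theta_m$ and $D^m$. Assumption \ref{A1} is understood to hold for each of the two costs. To keep the costs finite we rule out extinction, and replace Assumption \ref{A3} by the following.

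\begin{assumption}\label{A4}
For every $(i,a,b)\in\mathbb K$, we have $Q_{i,a,b}(|\xi|\ge1)=1$ and $Q_{i,a,b}(|\xi|\ge2)>0$.
\end{assumption}

\begin{definition}
A pair $(\pi^{*1},\pi^{*2})$ is an \emph{almost sure Nash equilibrium} if there are constants $g^1,g^2$ such that the following hold for $m=1,2$ and every initial state.
\begin{itemize}
\item[(i)] Under $(\pi^{*1},\pi^{*2})$, we have $J_{t,m}\to g^m$ almost surely.
\item[(ii)] If player $m$ alone changes to any other policy, then $\liminf_tJ_{t,m}\ge g^m$ almost surely.
\end{itemize}
\end{definition}

Thus a deviation cannot bring a gain even with small probability.

\section{Analysis of Non-Zero Sum Game}

The construction below uses threats, in the manner of the folk theorem for repeated games. A deviation may affect only a few costly lines of descent, so we first arrange for every deviation to be visible.

\begin{theorem}\label{nash}
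Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, an almost sure Nash equilibrium exists for all $\theta_1,\theta_2\in(0,\infty)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the costs.} Consider the zero-sum game in which player $m$ minimizes $J_{t,m}$ and the other player maximizes it. By Assumption \ref{A4}, survival is certain and the mean number of children is uniformly larger than one. Hence $\Lambda(0)>0$. Theorem \ref{main} gives a value $\Gamma^m$ and an optimal stationary policy $\phi^m$ for player $m$.

Under $(\phi^1,\phi^2)$ the population evolves as in a model with one action for each player, and this model satisfies the hypotheses of Theorem \ref{main}. So $J_{t,m}$ converges almost surely to a constant $g^m$. By the choice of $\phi^m$, we have $g^m\le\Gamma^m$.

\textbf{Step 2: a fixed table of actions.} For every possible label $u$, draw in advance independent actions $a_u\sim\phi^1(\cdot|X_u)$ and $b_u\sim\phi^2(\cdot|X_u)$. Playing according to this random table produces the same population law as $(\phi^1,\phi^2)$. By Fubini's theorem there is a deterministic table under which $J_{t,m}\to g^m$ almost surely, for $m=1,2$ and every initial state. Fix such a table.

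\textbf{Step 3: the policies.} Each player follows the table until the other departs from it, say at step $n$. From step $n+1$ he uses the maximizing policy of Theorem \ref{main}(ii) against the other player's cost, declaring all the members of $\LL_{n+1}$ to be founders. Property (i) holds by Step 2.

Let player $m$ use any other policy. For every label $u$, draw in advance an outcome from $Q_{X_u,a_u,b_u}$. We may realize the game by using this outcome whenever the actions at $u$ agree with the table, and fresh randomness otherwise. On the event that player $m$ never departs from the table, the population is the one generated by the table. So $J_{t,m}\to g^m$ almost surely on that event.

On the event that he first departs at step $n$, Steps 2 and 3 of the proof of Theorem \ref{main}(ii) apply from step $n+1$. Indeed, they make no use of the play before a founder appears, or of the cost that the founder has inherited. They give $\liminf_tJ_{t,m}\ge\Gamma^m\ge g^m$ almost surely on that event. This proves (ii).
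\end{proof}

In \cite{BS} the equilibrium is stationary, and the proof uses the convexity of the sets of best replies. Here a best reply involves the choice of a risk parameter as well, and this convexity is lost.

\begin{example}
Take one state, $\tau=1$, exactly two children, action sets $\{1,2\}$ and $\theta_1=\theta_2=6$. Let $D^2=1_{\{a\ne b\}}$. If $a=1$, let $D^1=1/2$. If $a=2$, let $D^1$ be a Bernoulli variable with mean $1/20$ for $b=1$ and mean $1/2$ for $b=2$. By Theorem \ref{main}, the cost of player $m$ under a stationary pair is
\[
\min_{0<\eta\le6}\frac1\eta\log\big(2\,\E e^{\eta D^m}\big).
\]

Fix a stationary policy of player 2. For the two pure actions of player 1, the quantity $2\,\E e^{\eta D^1}$ equals $f_1(\eta)=2e^{\eta/2}$ and $f_2(\eta)=2(1-p+pe^\eta)$, with $p\ge1/20$. Let $G$ be the smaller of the two resulting costs. Then $f_1(\eta),f_2(\eta)\ge e^{\eta G}$ on $(0,6]$. The inequality for $f_1$ is strict when $\eta<6$. The inequality for $f_2$ is strict at $\eta=6$, since $f_2(6)>e^6/10>2e^3=f_1(6)$. So every proper mixture costs more than $G$, and in a stationary equilibrium player 1 uses a pure action $a$.

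The only best stationary reply of player 2 is then $b=a$. Against $b=1$, player 1 strictly prefers $a=2$, because $f_2(\log19)=3.8<\sqrt{19}$ gives a cost below $1/2$. Against $b=2$, he strictly prefers $a=1$, because $f_2(\eta)>e^\eta$ gives a cost above $1$. Hence there is no stationary equilibrium.
\end{example}

\section{Conclusion}

Branching gives the risk-sensitive value of a semi-Markov game a pathwise meaning. In the irreducible supercritical case, the population realizes the value at $\theta$ exactly when no smaller parameter gives a smaller value. Without irreducibility, and under Assumption \ref{A3}, the single parameter is replaced by an ordered family of parameters.

Several questions remain. We have not found the value of the lower limit in reducible models, or treated the exceptional levels $g=\Gamma_\theta(j)$. Assumption \ref{A3} excludes single lines of descent that can never die out, along which an ordinary risk-neutral stochastic game may be played. It would also be of interest to find the lower order terms of $tJ_t^\theta$ under optimal play, and to treat unbounded sojourn times and infinite state spaces.

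\end{document}
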